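\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\Lopt}{\mathcal{L}^{*}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\re}{Re}

\title{Pointwise Spectral Shrinkage:\\ Sharp Bounds on Embedding Non-Euclidean Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein distances, like many other dissimilarities, cannot in general be reproduced by points in Euclidean space. Haviv et al.\ (2024) bounded the smallest achievable stress from below and above using one eigendecomposition of the double-centered distance matrix. On $N$ points, each of their bounds can be off by a factor of order $N$. We show that the same eigendecomposition determines the optimal stress within a factor of $2$, for every distance matrix of every size. Our lower bound is strictly larger than theirs on every non-Euclidean input. Our upper bound comes with an explicit embedding, which rescales the classical multidimensional scaling coordinates of each point by its own complex filter. The factor $2$ is optimal: no pair of bounds that depends only on the eigenvalues and the squared eigenvector entries can do better, even for squared metrics. The same argument estimates the distance to the nearest correlation matrix within $\sqrt2$, where the factor proved by Higham and Strabi\'c for eigensystem bounds is $1+N\sqrt N$.
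\end{abstract}

\section{Introduction}

A common way to analyze a large collection of objects is to replace them by vectors whose distances imitate a given dissimilarity. Wasserstein Wormhole \cite{haviv} does this for point clouds under optimal transport (OT) distance, by training a network to minimize the \emph{stress}, the total squared error of the embedded squared distances. Since OT distances are not Euclidean, some stress remains however well the network is trained. To judge an embedding, one needs to know the size of this unavoidable error $\Lopt$.

The main theorems of Haviv et al.\ \cite[Theorems 5.1 and 5.2]{haviv} give bounds $\bL\le\Lopt\le\bU$ in terms of the negative eigenvalues of the double-centered distance matrix and their eigenvectors. These bounds can be far apart. The ratio $\bU/\bL$ lies between $8$ and $20$ in the three small examples of that paper, and is of order $N$ in the worst case. The reason is that the error caused by negative eigenvalues can be partly offset by shrinking the positive coordinates. The price of doing so depends on the positive spectrum, and it differs from point to point.

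Here we compute this price by solving one monotone scalar equation per point. The result is a quantity $\bS\ge\bL$ such that
\begin{equation}\label{eq:main}
\bS\;\le\;\Lopt\;\le\;2\,\bS
\end{equation}
for every distance matrix, together with an embedding of stress at most $2\bS$. Only the eigendecomposition already used by classical multidimensional scaling (cMDS) is needed.

Like $\bL$ and $\bU$, the quantity $\bS$ is a function of the eigenvalues and the squared entries of the eigenvectors. We construct pairs of distance matrices that agree on all of these numbers and whose optimal stresses differ by a factor tending to $2$. Thus (\ref{eq:main}) settles how accurately such information determines $\Lopt$ in the worst case (Table~\ref{table:summary}).

\begin{table}[h]
\centering
\begin{tabular}{llc}
\toprule
Lower bound & Upper bound & Worst-case ratio\\
\midrule
$\bL$ \cite{haviv,sonthalia} & $\bU$ \cite{haviv} & $\Theta(N)$\\
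Trace relaxation \cite{sonthalia} & $\bU$ \cite{haviv} & $\Theta(N)$\\
Any function of the eigenvalues & Any & $\Omega(N)$\\
\midrule
$\bS$ (Theorem~\ref{thm:lower}) & $2\bS$ (Theorem~\ref{thm:upper}) & $\mathbf{2}$\\
\multicolumn{2}{l}{Any functions of the eigenvalues and squared eigenvector entries} & $\ge2$\\
\bottomrule
\end{tabular}
\caption{Spectral bounds on the optimal stress. The limitations in the first three rows follow from Proposition~\ref{prop:eigen}, and the one in the last row from Theorem~\ref{thm:optimal}.}
\label{table:summary}
\end{table}

\section{Prior Work}

Classical MDS \cite{torgerson} is exact on Euclidean inputs. On other inputs, keeping every positive eigenvalue is suboptimal \cite{tsang}. Sonthalia et al.\ \cite{sonthalia} decomposed the error of cMDS into three spectral terms, and their first term is $\bL$ when the dimension is unrestricted. They also obtained a stronger lower bound by relaxing the requirement of zero diagonal to that of zero trace. This bound is the strongest earlier spectral lower bound that we know of. It depends only on eigenvalues, so by Proposition~\ref{prop:eigen} it can still miss $\Lopt$ by a factor of order $N$. Deng et al.\ \cite{deng} extended the decomposition to targets with an indefinite inner product. None of these works gives a dimension-free multiplicative guarantee for $\Lopt$.

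The nearest Euclidean distance matrix can be computed to any accuracy by iterative convex optimization, for example by alternating projections \cite{glunt} or projected gradient descent \cite{haviv}. Such methods take a new eigendecomposition in every iteration and do not express the answer through the spectrum of the input; see \cite{noferini} for a survey of matrix nearness problems. For the related nearest correlation matrix problem, Higham and Strabi\'c \cite{higham} derived inexpensive upper bounds on the distance. For unit-diagonal inputs with entries in $[-1,1]$, they showed that their eigensystem bounds overestimate it by a factor of at most $1+N\sqrt N$.

Two ingredients of our approach have relatives elsewhere. A one-dimensional search for each point is used in out-of-sample embedding \cite{trosset}, where the other points stay fixed. In quantum hypothesis testing, the squared overlaps of two eigenbases define the Nussbaum--Szko{\l}a distributions \cite{nussbaum}, and Cheng and Liu \cite{cheng} showed that these determine the optimal error probability up to constants. Equation (\ref{eq:main}) is a statement of the same kind for a constrained least-squares problem. We use none of these results. Our proofs rely on standard weak duality and the Cauchy--Schwarz inequality, and the new step is a complex filter that makes both estimates sharp.

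\section{Preliminaries}

\subsection{Multi-dimensional Scaling}

Throughout, $N\ge2$ and a \emph{distance matrix} is any real symmetric $N\times N$ matrix $D$ that is hollow, meaning that its diagonal is zero. Pairwise Wasserstein distances, their squares, and Sinkhorn divergences are examples. We call $D$ a \emph{squared metric} if its entries are non-negative and their square roots form a metric. We write $\langle A,B\rangle=\Tr(A^{\top}B)$ for real matrices, and $\ii=\sqrt{-1}$.

\begin{definition}[Optimal stress]
The stress of points $\alpha_1,\dots,\alpha_N$ in a Euclidean space is
\begin{equation}
\mathcal{L}(\alpha)=\sum_{j,k}\big(\|\alpha_j-\alpha_k\|_2^2-D_{j,k}\big)^2 .
\end{equation}
The optimal stress $\Lopt=\Lopt(D)$ is its minimum over all configurations in all dimensions.
\end{definition}

Let $P=\one\one^{\top}/N$ and $J=I-P$. Following \cite{haviv}, we call $F=-JDJ$ the \emph{criterion matrix}. For a real symmetric matrix $X$, put
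\begin{equation}
K(X)_{j,k}=\tfrac12(X_{j,j}+X_{k,k})-X_{j,k}.
\end{equation}
Direct substitution gives $K(F)=D$, $K(P)=0$ and $-JK(X)J=JXJ$. Also $K(X)=-X$ if $X$ is hollow. If $X$ is twice the Gram matrix of $\alpha$, then $K(X)_{j,k}=\|\alpha_j-\alpha_k\|_2^2$. Hence
\begin{equation}\label{eq:convex}
\Lopt=\min_{X\succeq0}\|K(X)-D\|_F^2 ,
\end{equation}
and $\Lopt=0$ exactly when $F$ is positive semidefinite (PSD). In that case $D$ is called Euclidean.

\subsection{Spectral Bounds}

Fix a real orthonormal eigenbasis $\{\lambda_a,v_a\}_{a=0}^{N-1}$ of $F$ with $v_0=\one/\sqrt N$ and $\lambda_0=0$. We write $v_{a,j}$ for the $j$-th entry of $v_a$. The letters $a,b$ index eigenvectors and $j,k$ index points. Set
\begin{equation}
F_-=\sum_{a:\lambda_a<0}|\lambda_a|\,v_av_a^{\top},\qquad n_j=(F_-)_{j,j}=\sum_{a:\lambda_a<0}|\lambda_a|\,v_{a,j}^2 .
\end{equation}
In this notation the bounds of \cite{haviv} are
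\begin{equation}\label{eq:old}
\bL=\sum_{a:\lambda_a<0}\lambda_a^2,\qquad \bU=\bL+\frac14\sum_{j,k}(n_j+n_k)^2 .
\end{equation}
The upper bound equals $\|K(F_-)\|_F^2$, the stress of cMDS with all positive eigenvalues kept. Since $\sum_jn_j^2\le\bL$, we have $\bU\le(N+1)\bL$.

\section{Pointwise Spectral Shrinkage}\label{sec:method}

When cMDS replaces $F$ by $F+F_-$, it raises the $j$-th diagonal entry by $n_j$. That excess enters every distance involving point $j$. We compensate by shrinking the remaining coordinates of each point by an amount fitted to its own excess.

\begin{definition}[Shrinkage levels]\label{def:levels}
The shrinkage level $\sigma_j$ of point $j$ is the solution $\sigma\ge0$ of
\begin{equation}\label{eq:balance}
\frac{2\sigma}{N}+\sum_{a:\lambda_a>0}\lambda_av_{a,j}^2\left(1-\frac{\lambda_a^2}{(\lambda_a+\sigma)^2+\sigma^2}\right)=n_j .
\end{equation}
\end{definition}

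The left side is continuous, strictly increasing, zero at $\sigma=0$ and at least $2\sigma/N$. So the solution exists, is unique, and lies in $[0,Nn_j/2]$. Define
\begin{equation}\label{eq:filter}
z_j=(1+\ii)\sigma_j,\qquad
s_{a,j}=\begin{cases}
1 & a=0,\\
\lambda_a/(\lambda_a+z_j) & \lambda_a>0,\\
0 & \text{otherwise.}
\end{cases}
\end{equation}
The constant vector is thus treated as though its eigenvalue were $+\infty$. This reflects the fact that adding a multiple of $P$ to $F$ changes no distance. If $F$ has $p$ positive eigenvalues, we embed point $j$ as
\begin{equation}\label{eq:embedding}
\alpha_j=\Big(\sqrt{\lambda_a/2}\;s_{a,j}\,v_{a,j}\Big)_{a:\lambda_a>0}\in\mathbb{C}^p\cong\mathbb{R}^{2p}.
\end{equation}
Setting every $\sigma_j$ to zero would give cMDS. Finally, the cost of shrinking is measured by
\begin{equation}\label{eq:delta}
\Delta=2\sum_{j,a}\sigma_j^2|s_{a,j}|^2v_{a,j}^2
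=2\sum_j\sigma_j^2\left(\frac1N+\sum_{a:\lambda_a>0}\frac{\lambda_a^2\,v_{a,j}^2}{(\lambda_a+\sigma_j)^2+\sigma_j^2}\right).
\end{equation}

\begin{algorithm}[h]
\caption{Pointwise Spectral Shrinkage}\label{alg:pss}
\begin{algorithmic}
\STATE {\bfseries Input:} distance matrix $D$
\STATE Diagonalize $F=-JDJ$ and compute $\bL$ and $n_1,\dots,n_N$
\STATE For each $j$, solve equation (\ref{eq:balance}) for $\sigma_j$
\STATE {\bfseries Return} the embedding (\ref{eq:embedding}) and $\bS=\bL+\Delta$
\end{algorithmic}
\end{algorithm}

The $N$ equations are independent of one another, and one bisection step for all of them costs $O(N^2)$ operations. We state our results for the exact roots.

\section{Embedding Non-Euclidean Distance Matrices}\label{sec:theory}

We now compare the output of Algorithm~\ref{alg:pss} with the optimum of problem (\ref{eq:convex}). Complete proofs are in the Supplementary Materials.

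\begin{theorem}[Lower Bound]\label{thm:lower}
For every distance matrix $D$,
\begin{equation}
\Lopt\;\ge\;\bS=\sum_{a:\lambda_a<0}\lambda_a^2+\Delta .
\end{equation}
\end{theorem}

If $D$ is not Euclidean, then some $n_j$ is positive, so $\sigma_j>0$ and $\bS>\bL$.

\begin{theorem}[Upper Bound]\label{thm:upper}
For every distance matrix $D$, the embedding (\ref{eq:embedding}) satisfies
\begin{equation}
\Lopt\;\le\;\mathcal{L}(\alpha)\;\le\;\min\Big\{2\bS,\ \big(\sqrt{\bL}+\sqrt{2\Delta}\big)^2\Big\}.
\end{equation}
In particular, its stress is at most twice the optimum.
\end{theorem}

The second expression shows that the two bounds approach each other, in ratio, as $\Delta/\bL\to0$. On an individual input, $\bU$ or the trace bound of \cite{sonthalia} may be closer to $\Lopt$ than the corresponding bound here. They come from the same eigendecomposition, so one can always keep the better value.

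The factor $1+\ii$ in (\ref{eq:filter}) is what yields the constant $2$. The error on a pair $(j,k)$ is the real part of a divided difference
\[
\frac{z_jG_{j,k}-\bar z_k\overline{G_{k,j}}}{z_j-\bar z_k},
\]
where $G$ is a matrix with $\|G\|_F^2=\bS$. With real shifts, the denominator would be small whenever two points had similar levels. With our choice, $z_j$ and $\bar z_k$ are perpendicular in the complex plane. The two coefficients then form a unit vector, and Cauchy--Schwarz applies. For the lower bound, we build a dual certificate from the complementary filter $1-s_{a,j}$ and use the same inequality with points and eigenvectors exchanged.

\begin{theorem}[Optimality]\label{thm:optimal}
For every $\delta\in(0,1)$ there are squared metrics $D_1,D_2$ of the same size whose criterion matrices have eigendecompositions with identical $\lambda_a$ and identical $v_{a,j}^2$, and for which
\begin{equation}
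\Lopt(D_1)\ge(2-\delta)\,\Lopt(D_2)>0 .
\end{equation}
\end{theorem}

Any lower and upper bounds computed from these data take the same values on $D_1$ and $D_2$, so their ratio there is at least $2-\delta$. In particular the two matrices share $\bS$, and (\ref{eq:main}) gives $\Lopt(D_1)\ge(2-\delta)\bS$ and $\Lopt(D_2)\le2\bS/(2-\delta)$. Both constants in (\ref{eq:main}) are therefore sharp. Without the eigenvectors, no constant factor is possible.

\begin{proposition}[Eigenvalues Alone]\label{prop:eigen}
For every $N\ge8$ divisible by $4$, there are $N\times N$ squared metrics $D_1,D_2$ whose criterion matrices have the same eigenvalues, and for which
\begin{equation}
\Lopt(D_1)\ge\frac{N-6}{12}\,\Lopt(D_2)>0,\qquad \bU(D_2)\ge\frac{N-6}{4}\,\Lopt(D_2).
\end{equation}
\end{proposition}

Our method also applies to correlation matrices, that is, PSD matrices with unit diagonal.

\begin{corollary}[Correlation Matrices]\label{cor:corr}
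Let $A$ be real symmetric with unit diagonal. Define $\bL,n_j,\sigma_j,s_{a,j},\Delta$ and $\bS$ as above from the eigenpairs $\{\lambda_a,v_a\}_{a=1}^N$ of $A$, with no index $a=0$ and without the terms $2\sigma/N$ in (\ref{eq:balance}) and $1/N$ in (\ref{eq:delta}). Then
\[
C_{j,k}=\re\sum_{a:\lambda_a>0}\lambda_as_{a,j}\bar s_{a,k}v_{a,j}v_{a,k}
\]
is a correlation matrix with $\|A-C\|_F^2\le2\bS$, and every correlation matrix $C'$ satisfies $\|A-C'\|_F^2\ge\bS$.
\end{corollary}

\section{Discussion}

We have shown that one eigendecomposition determines the optimal stress of any distance matrix within a factor of $2$, and produces an embedding within the same factor. For a learned embedding such as Wasserstein Wormhole, this gives a simple test on any batch whose distances are known. If the stress on the batch is $c\,\bS$, then it lies between $c/2$ and $c$ times the optimum for that batch.

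Like the bounds of \cite{haviv}, ours concern unrestricted dimension and need the full distance matrix. The lower bound holds in every dimension, whereas our embedding uses up to $\min\{2p,N-1\}$ dimensions. We do not obtain a matching estimate for a prescribed smaller dimension, and we have not evaluated the method empirically. Theorem~\ref{thm:optimal} also leaves room for sharper bounds that use the signs of the eigenvector entries.

\clearpage
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Bounds on the Optimal Stress}

Both bounds use the following inequality.

\begin{lemma}\label{lem:mix}
Let $O$ be a real orthogonal matrix, let $g$ be a complex matrix of the same size, and let
\[
M_{j,k}=\sum_aO_{j,a}O_{k,a}\,\kappa_{j,k}(a).
\]
Suppose that for each pair $(j,k)$ there are $c,d\in\mathbb{C}$, not depending on $a$, such that $|c|^2+|d|^2=1$ and $\kappa_{j,k}(a)=c\,g_{j,a}+d\,\bar g_{k,a}$ for all $a$. Then
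\begin{equation}
\|M\|_F^2\le2\sum_{j,a}O_{j,a}^2|g_{j,a}|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $G_{j,k}=\sum_aO_{j,a}g_{j,a}O_{k,a}$. This is the entrywise product of $O$ and $g$, multiplied on the right by $O^{\top}$. Hence $\|G\|_F^2=\sum_{j,a}O_{j,a}^2|g_{j,a}|^2$. By assumption $M_{j,k}=c\,G_{j,k}+d\,\overline{G_{k,j}}$, so Cauchy--Schwarz gives $|M_{j,k}|^2\le|G_{j,k}|^2+|G_{k,j}|^2$. Sum over $j$ and $k$.
\end{proof}

\subsection{Error Lower Bound}\label{sec:lower}

We use weak duality for problem (\ref{eq:convex}) in the following form.

\begin{lemma}\label{lem:dual}
If $Y$ is a real PSD matrix with $Y\one=0$ and $E$ is a real diagonal matrix, then
\begin{equation}
-\langle Y,F\rangle\le\|Y-E\|_F\,\sqrt{\Lopt}.
\end{equation}
\end{lemma}

\begin{proof}
Since $Y\one=0$, we have $\langle Y,K(X)\rangle=-\langle Y,X\rangle$ for every symmetric $X$. If $X\succeq0$, then $\langle Y,X\rangle\ge0$, and so
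\[
-\langle Y,F\rangle\le\langle Y,X-F\rangle=\langle Y,D-K(X)\rangle=\langle Y-E,D-K(X)\rangle .
\]
The last step holds because $D-K(X)$ is hollow. Apply Cauchy--Schwarz and minimize over $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Sigma=\Diag(\sigma_1,\dots,\sigma_N)$ and define
\begin{equation}\label{eq:cert}
y_j=\sum_a(1-s_{a,j})\,v_{a,j}\,v_a\in\mathbb{C}^N,\qquad
Y_0=\sum_j\sigma_j\,y_jy_j^{*},\qquad Y=\re Y_0+F_- .
\end{equation}
The entrywise real part of a Hermitian PSD matrix is PSD, so $Y\succeq0$. Each $y_j$ is orthogonal to $\one$ because $s_{0,j}=1$, so $Y\one=0$. We will show that
\begin{equation}\label{eq:two}
-\langle Y,F\rangle=\bS,\qquad\|Y-\Sigma\|_F^2\le\bS .
\end{equation}
Lemma~\ref{lem:dual} then gives $\bS\le\sqrt{\bS\,\Lopt}$, which proves the theorem.

\emph{The inner product.} For $\lambda_a>0$ we have $|\lambda_a+z_j|^2=\lambda_a^2+2\lambda_a\sigma_j+2\sigma_j^2$ and $|z_j|^2=2\sigma_j^2$. Therefore
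\begin{equation}\label{eq:scalar}
\lambda_a\big(1-|s_{a,j}|^2-|1-s_{a,j}|^2\big)=\frac{2\lambda_a^2\sigma_j}{|\lambda_a+z_j|^2}=2\sigma_j|s_{a,j}|^2 .
\end{equation}
The expression in parentheses in (\ref{eq:balance}) equals $1-|s_{a,j}|^2$ at $\sigma=\sigma_j$. Substituting (\ref{eq:balance}) for $n_j$ and then using (\ref{eq:scalar}),
\[
-y_j^{*}Fy_j=n_j-\sum_{a:\lambda_a>0}\lambda_a|1-s_{a,j}|^2v_{a,j}^2
=\frac{2\sigma_j}{N}+2\sigma_j\sum_{a:\lambda_a>0}|s_{a,j}|^2v_{a,j}^2 .
\]
Multiplying by $\sigma_j$ and summing gives $-\langle\re Y_0,F\rangle=\Delta$. Since $-\langle F_-,F\rangle=\bL$, the first half of (\ref{eq:two}) follows.

\emph{The norm.} In the eigenbasis of $F$, the matrix $\Sigma-Y_0$ has entries
\begin{equation}
W_{a,b}=v_a^{\top}(\Sigma-Y_0)v_b=\sum_jv_{a,j}v_{b,j}\,\sigma_j\big[1-(1-s_{a,j})(1-\bar s_{b,j})\big].
\end{equation}
We claim that for each $(a,b)$ there are $c,d$ with $|c|^2+|d|^2=1$ such that
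\begin{equation}\label{eq:split}
1-(1-s_{a,j})(1-\bar s_{b,j})=c\,s_{a,j}+d\,\bar s_{b,j}\qquad\text{for all }j .
\end{equation}
If $a=0$, or if $b\ne0$ and $\lambda_b\le0$, the left side is $s_{a,j}$ and we take $(c,d)=(1,0)$. In the two symmetric cases we take $(0,1)$. It remains to treat $\lambda=\lambda_a>0$ and $\mu=\lambda_b>0$. Here we take
\[
c=\frac{\lambda}{\lambda-\ii\mu},\qquad d=\frac{-\ii\mu}{\lambda-\ii\mu},
\]
so that $c+d=1$ and $|c|^2+|d|^2=1$. After multiplication by $(\lambda+z_j)(\mu+\bar z_j)$, the two sides of (\ref{eq:split}) become $\lambda\mu+\lambda\bar z_j+\mu z_j$ and $\lambda\mu+c\lambda\bar z_j+d\mu z_j$. Their difference is
\[
d\lambda\bar z_j+c\mu z_j=\frac{\lambda\mu\,(z_j-\ii\bar z_j)}{\lambda-\ii\mu}=0,
\]
because $\ii(1-\ii)=1+\ii$. This proves the claim.

Now apply Lemma~\ref{lem:mix} with rows indexed by eigenvectors and the sum taken over points, that is, with $O_{a,j}=v_{a,j}$ and $g_{a,j}=\sigma_js_{a,j}$. We obtain
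\begin{equation}
\|\Sigma-\re Y_0\|_F^2\le\|\Sigma-Y_0\|_F^2=\|W\|_F^2\le2\sum_{a,j}\sigma_j^2|s_{a,j}|^2v_{a,j}^2=\Delta .
\end{equation}
If $\lambda_a<0$, then $s_{a,j}=0$ for all $j$, so $W_{a,a}=0$. Hence $\langle\Sigma-\re Y_0,F_-\rangle=0$, and
\[
\|Y-\Sigma\|_F^2=\|\re Y_0-\Sigma\|_F^2+\|F_-\|_F^2\le\Delta+\bL .
\]
This is the second half of (\ref{eq:two}).
\end{proof}

\subsection{Error Upper Bound}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Define Hermitian matrices $X$ and $Z$ by
\begin{equation}\label{eq:XZ}
X_{j,k}=\sum_{a:\lambda_a>0}\lambda_as_{a,j}\bar s_{a,k}v_{a,j}v_{a,k},\qquad
Z_{j,k}=\frac{z_j+\bar z_k}{N}+F_{j,k}-X_{j,k}.
\end{equation}
The matrix $\re X$ is twice the Gram matrix of the embedding (\ref{eq:embedding}) in $\mathbb{R}^{2p}$. By (\ref{eq:balance}),
\[
X_{j,j}-F_{j,j}=n_j-\sum_{a:\lambda_a>0}\lambda_a\big(1-|s_{a,j}|^2\big)v_{a,j}^2=\frac{2\sigma_j}{N}.
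\]
It follows that
\begin{equation}
\|\alpha_j-\alpha_k\|_2^2-D_{j,k}=K(\re X-F)_{j,k}=\frac{\sigma_j+\sigma_k}{N}+F_{j,k}-\re X_{j,k}=\re Z_{j,k},
\end{equation}
and so $\mathcal{L}(\alpha)\le\|Z\|_F^2$.

We have $Z_{j,k}=\sum_av_{a,j}v_{a,k}\kappa_{j,k}(a)$ with $\kappa$ as below, and we choose $g$ alongside it:
\[
\begin{array}{l|c|c}
 & \kappa_{j,k}(a) & g_{j,a}\\ \hline
a=0 & z_j+\bar z_k & z_j\\
\lambda_a>0 & \lambda_a(1-s_{a,j}\bar s_{a,k}) & z_js_{a,j}\\
\text{otherwise} & \lambda_a & \lambda_a
\end{array}
\]
We check the hypothesis of Lemma~\ref{lem:mix} with $O_{j,a}=v_{a,j}$. If $\sigma_j=\sigma_k=0$, the first two rows of the table vanish and $(c,d)=(1,0)$ works. Otherwise write $z=z_j$ and $w=\bar z_k$. Then
\[
|z-w|^2=(\sigma_j-\sigma_k)^2+(\sigma_j+\sigma_k)^2=|z|^2+|w|^2>0 .
\]
So $c=z/(z-w)$ and $d=-w/(z-w)$ satisfy $|c|^2+|d|^2=1$. The hypothesis holds in the first row because $cz+dw=z+w$, and in the third because $c+d=1$. In the second row, with $\lambda=\lambda_a$,
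\[
\frac{1}{z-w}\left(\frac{\lambda z^2}{\lambda+z}-\frac{\lambda w^2}{\lambda+w}\right)
=\frac{\lambda\,(\lambda z+\lambda w+zw)}{(\lambda+z)(\lambda+w)}
=\lambda\left(1-\frac{\lambda}{\lambda+z}\cdot\frac{\lambda}{\lambda+w}\right),
\]
as required. Since $|z_j|^2=2\sigma_j^2$, the lemma gives
\begin{equation}
\|Z\|_F^2\le2\sum_{j,a}v_{a,j}^2|g_{j,a}|^2=2(\Delta+\bL)=2\bS .
\end{equation}

Replacing both entries of the third row by zero turns $Z$ into $Z+F_-$ and preserves the hypothesis of the lemma. Hence $\|Z+F_-\|_F^2\le2\Delta$. The triangle inequality gives $\|Z\|_F\le\sqrt{\bL}+\sqrt{2\Delta}$.
\end{proof}

\subsection{Correlation Matrices}

\begin{proof}[Proof of Corollary~\ref{cor:corr}]
Without the term $2\sigma/N$, the left side of (\ref{eq:balance}) increases continuously and strictly from $0$ toward $\sum_{\lambda_a>0}\lambda_av_{a,j}^2=1+n_j$. So $\sigma_j$ is again well defined.

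Define $X$ by (\ref{eq:XZ}) and put $Z=A-X$. The modified equation (\ref{eq:balance}) says that $X_{j,j}=A_{j,j}=1$, so $C=\re X$ is a correlation matrix. The matrix $Z$ is described by the last two rows of the table in Section~\ref{sec:upper}. Hence $\|A-C\|_F^2\le\|Z\|_F^2\le2\bS$.

Define $Y\succeq0$ by (\ref{eq:cert}) with $A$ in place of $F$. The proof of (\ref{eq:two}), with the index $a=0$ and the terms in $1/N$ deleted, gives $-\langle Y,A\rangle=\bS$ and $\|Y-\Sigma\|_F^2\le\bS$. For any correlation matrix $C'$, the difference $C'-A$ is hollow and $\langle Y,C'\rangle\ge0$. Therefore
\[
\bS\le\langle Y,C'-A\rangle=\langle Y-\Sigma,C'-A\rangle\le\sqrt{\bS}\,\|C'-A\|_F .\qedhere
\]
\end{proof}

\section{Optimality of the Bounds}

All of our examples have the same form. Let $\Pi$ and $Q\ne0$ be orthogonal projections with $\Pi\one=\one$ and $\Pi Q=0$. For $\varepsilon>0$, put
\begin{equation}\label{eq:family}
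D=K(\Pi-\varepsilon Q),\qquad\text{so that}\qquad F=\Pi-P-\varepsilon Q .
\end{equation}
Then $\Lopt>0$, since $F$ has a negative eigenvalue. We use two observations.
\begin{itemize}
\item[(a)] Suppose that the columns of $\Pi$ are distinct and no three are collinear. Their pairwise distances are $\sqrt{2K(\Pi)_{j,k}}$, and these are positive and satisfy all triangle inequalities between distinct points strictly. Hence $D$ is a squared metric for all small $\varepsilon$. The assumption holds if $\Pi$ has constant diagonal and its range separates the indices, because the columns are then distinct points on a sphere.
\item[(b)] If $X\succeq0$ has the same diagonal as $\Pi-\varepsilon Q$, then $K(X)-D=-(X-\Pi+\varepsilon Q)$. Hence $\Lopt\le\|X-\Pi+\varepsilon Q\|_F^2$.
\end{itemize}

\subsection{Equal Eigenvalues and Squared Eigenvector Entries}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
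Let $r\ge1$ and $m=2^r$. Index the $N=4m^2$ points by
\[
(x,y,w)\in\{\pm1\}^r\times\{\pm1\}^r\times\{\pm1\}^2 ,
\]
and regard vectors as functions on this cube. The products of distinct coordinates, or characters, form an orthogonal basis with entries $\pm1$.

Let $\Pi_1$ project onto the span of the functions $f(x)\varphi$, where $f$ is arbitrary and $\varphi\in\{1,y_1,\dots,y_r,w_1,w_2\}$. Define $\Pi_2$ in the same way with $x$ and $y$ exchanged. Each range is spanned by $m(r+3)$ characters, so both projections have constant diagonal
\[
\ell=\frac{r+3}{4m}.
\]
Let $B$ be the set of $4m$ points with $x=(1,\dots,1)$, and let $E=\Diag(\one_B)$. Let $Q$ project onto the functions $\one_B\,w_1w_2\,f(y)$. Then $Q$ has rank $m$, its diagonal is that of $E/4$, and $\Pi_1Q=\Pi_2Q=0$. For $t=1,2$, define $D_t$ and $F_t$ by (\ref{eq:family}) from $\Pi_t$ and $Q$. Both ranges contain the constants and all coordinate functions. By (a), $D_1$ and $D_2$ are squared metrics for small $\varepsilon$.

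\emph{The spectral data agree.} Let $H$ be the space of functions $w_1w_2f(x,y)$. On $H$, both $F_1$ and $F_2$ act as $-\varepsilon Q$, and we use a common eigenbasis. On $H^{\perp}$, the normalized characters form an eigenbasis for both matrices, and all their squared entries are $1/N$. For each matrix, $m(r+3)-1$ of them have eigenvalue $1$ and the rest have eigenvalue $0$. After reordering, the numbers $\lambda_a$ and $v_{a,j}^2$ coincide.

\emph{The stress of $D_1$.} The range of $\Pi_1$ is invariant under multiplication by functions of $x$, so $E$ commutes with $\Pi_1$. Thus $Y=E(I-\Pi_1)$ is an orthogonal projection with $Y\one=0$, $Y\Pi_1=0$ and $YQ=Q$. We get $-\langle Y,F_1\rangle=\varepsilon m$ and $\|Y-E\|_F^2=\Tr(E\Pi_1)=4m\ell=r+3$. By Lemma~\ref{lem:dual},
\begin{equation}\label{eq:D1}
\sqrt{\Lopt(D_1)}\ge\frac{\varepsilon m}{\sqrt{r+3}} .
\end{equation}

\emph{The stress of $D_2$.} Fix $r$ and let $\varepsilon\to0$. Choose $\theta\in(0,1)$ with $(1-\theta)^2\ell=\ell-\varepsilon/4$, so that $\theta=\varepsilon/(8\ell)+O(\varepsilon^2)$. The PSD matrix $X=(I-\theta E)\Pi_2(I-\theta E)$ has the same diagonal as $\Pi_2-\varepsilon Q$. By (b),
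\[
\sqrt{\Lopt(D_2)}\le\frac{\varepsilon}{8\ell}\,\|E\Pi_2+\Pi_2E\|_F+\varepsilon\sqrt m+O(\varepsilon^2).
\]
The projection $\Pi_2$ commutes with multiplication by functions of $y$, so its entries vanish between points with different $y$. Each value of $y$ is taken by four points of $B$. Thus $E\Pi_2E$ has at most $16m$ non-zero entries. Each has absolute value at most $\ell$, since $\Pi_2$ is PSD with diagonal $\ell$. Consequently
\[
\|E\Pi_2+\Pi_2E\|_F^2=2\Tr(E\Pi_2)+2\|E\Pi_2E\|_F^2\le2(r+3)+32m\ell^2=2(r+3)(1+4\ell).
\]
Substituting $\ell=(r+3)/(4m)$ gives
\begin{equation}\label{eq:D2}
\sqrt{\Lopt(D_2)}\le\frac{\varepsilon m}{\sqrt{r+3}}\left(\sqrt{\frac{1+4\ell}{2}}+2\sqrt{\ell}\right)+O(\varepsilon^2).
\end{equation}
As $r\to\infty$ we have $\ell\to0$, and the factor in parentheses tends to $1/\sqrt2$. Choosing first $r$ large and then $\varepsilon$ small, (\ref{eq:D1}) and (\ref{eq:D2}) give $\Lopt(D_1)\ge(2-\delta)\Lopt(D_2)$.
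\end{proof}

\subsection{Equal Eigenvalues}

\begin{proof}[Proof of Proposition~\ref{prop:eigen}]
Write $N=2n$ with $n\ge4$ even, and put $q=n-3$. Let $R$ be the projection in $\mathbb{R}^n$ onto the span of $1$, $\cos(2\pi j/n)$ and $\sin(2\pi j/n)$, and let $\Pi_1=R\oplus I_n$. Let $\Pi_2$ be the projection in $\mathbb{R}^N$ onto the real Fourier modes of frequency at most $n/2+1$. Both have rank $n+3$. Put $Q_t=I-\Pi_t$, which has rank $q$, and define $D_t$ and $F_t$ by (\ref{eq:family}) with $\varepsilon<1$. Each $F_t$ has eigenvalues $1$, $0$ and $-\varepsilon$, with multiplicities $n+2$, $1$ and $q$.

The columns of $\Pi_1$ are $n$ distinct points on a circle, together with $n$ orthonormal vectors orthogonal to them. No three of these are collinear. The projection $\Pi_2$ has constant diagonal, and its range separates the indices. By (a), both $D_t$ are squared metrics for small $\varepsilon$.

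For $D_1$, apply Lemma~\ref{lem:dual} with $Y=Q_1$ and $E=I_n\oplus0$. Here $-\langle Y,F_1\rangle=\varepsilon q$ and $\|Y-E\|_F^2=\|R\|_F^2=3$, so
\[
\Lopt(D_1)\ge\varepsilon^2q^2/3 .
\]
For $D_2$, the PSD matrix $X=\big(1-\frac{\varepsilon q}{n+3}\big)\Pi_2$ has the same diagonal as $\Pi_2-\varepsilon Q_2$. By (b),
\[
\Lopt(D_2)\le\frac{\varepsilon^2q^2}{n+3}+\varepsilon^2q\le2\varepsilon^2q .
\]
Finally, $D_2$ has $n_j=\varepsilon q/N$ for all $j$, so (\ref{eq:old}) gives $\bU(D_2)\ge\varepsilon^2q^2$. Both claims follow from $q=(N-6)/2$.
\end{proof}

\end{document}
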